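# The Generalized Tensor Trace Norm Cannot Discover All Low-Rank Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Tensor Trace Norm (GTTN) penalizes every flattening of a parameter tensor in order to discover all of its low-rank structures. Taking discovery to mean that the estimate has exactly the right flattening ranks, we show that this goal cannot be met at any order $p\ge4$. For every large $r$, we construct a tensor with flattening ranks at most $r$ such that, for almost every input, no local minimizer near the tensor has its ranks. This holds even if the weights and the regularization parameter are chosen after seeing the data. For fixed $p$, Schatten-$q$ penalties fail in the same way unless $q\le2^{-\Omega(r)}$, while $q\le 2^{-O(r^3\log r)}$ suffices in low-noise denoising. In that setting, an overlapped trace norm finds the ranks that it penalizes, for all tensors of all sizes, if and only if no two of its flattenings cross. Finally, at a larger order, there is an attainable vector of ranks that the GTTN denoiser, with fixed or learned weights, returns with probability zero.

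## 1. Introduction

Trace norm regularization is a standard way to share information among related learning tasks. When the parameters of the tasks form a tensor, one usually adds the trace norms of several of its flattenings, which gives an overlapped tensor trace norm (Tomioka & Suzuki, 2013). The Tucker and Tensor-Train (TT) trace norms use a few flattenings each. Zhang, Zhang and Wang (2020) proposed the GTTN, which uses all of them and learns their weights. They argue that it can therefore discover all possible low-rank structures, and they suggest tensor Schatten norms as an extension.

For matrices, discovery has a precise meaning, namely rank consistency. Bach (2008) showed that it depends on a condition on the design, which always holds in denoising. Vaiter et al. (2018) extended this theory to partly smooth regularizers. However, the usual sum rule for partial smoothness needs transversality (Lewis, 2002), which the rank conditions on different flattenings need not satisfy. The lower bounds for combined norms by Mu et al. (2014), Oymak et al. (2015) and Kliesch et al. (2019) concern the number of measurements, so they no longer apply when data are plentiful.

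In this paper, we give an obstruction that no amount of data removes. We construct a low-rank tensor that is *rigid*: every nearby tensor with the same ranks is the same tensor in other bases. The tensor can nevertheless be moved a distance $\varepsilon$ in new directions while creating singular values of size only $O(\varepsilon^{2^m})$, where $m$ is proportional to its size. The penalty has no kink in these directions, so an estimate has the right ranks only when the data satisfy extra equations. This rules out the GTTN and every Schatten version whose exponent is not exponentially small in the rank. We also prove two converses. A small enough exponent always works, and so does the trace norm when no two flattenings cross. Lastly, we characterize the rank vectors that the GTTN denoiser returns with positive probability and show that some attainable ones are missing.

## 2. Existing Tensor Trace Norms

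Let $\mathcal W\in\mathbb R^{d_1\times\dots\times d_p}$, and let $\|\cdot\|$ be the Frobenius norm. For a nonempty proper subset $\mathbf s\subset[p]$, the flattening $\mathcal W_{\mathbf s}$ is the matrix whose rows are indexed by the axes in $\mathbf s$ and whose columns are indexed by the other axes. We identify $\mathbf s$ with its complement, which leaves $2^{p-1}-1$ flattenings. Their ranks form the *rank vector* of $\mathcal W$. Two flattenings $\mathbf s,\mathbf t$ *cross* if $\mathbf s\cap\mathbf t$, $\mathbf s\setminus\mathbf t$, $\mathbf t\setminus\mathbf s$ and $[p]\setminus(\mathbf s\cup\mathbf t)$ are all nonempty.

### 2.1 Penalties

For weights $\alpha_{\mathbf s}\ge0$ that sum to one and an exponent $0<q\le1$, define
$$\Omega_{\alpha,q}(\mathcal W)=\sum_{\mathbf s}\alpha_{\mathbf s}\sum_i\sigma_i(\mathcal W_{\mathbf s})^q,$$
where $\sigma_i$ is the $i$th largest singular value. The GTTN is the case $q=1$. The Tucker trace norm puts its weight on the sets $\{i\}$, and the TT trace norm puts it on the sets $\{1,\dots,i\}$. Neither family contains a crossing pair.

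### 2.2 Objective Functions

We consider the problem
$$\min_{\mathcal W}\ \ell(\mathcal W)-\langle\mathcal Y,\mathcal W\rangle+\lambda\,\Omega_{\alpha,q}(\mathcal W),\tag{1}$$
where $\ell$ is twice continuously differentiable. Multi-task linear regression with the square loss has this form. There, given the inputs, $\mathcal Y$ has a density whenever the inputs of each task span the feature space and the labels have a joint density. The simplest case is denoising:
$$\min_{\mathcal W}\ \tfrac12\|\mathcal W-\mathcal Y\|^2+\lambda\,\Omega_{\alpha,q}(\mathcal W).\tag{2}$$
*Learning the weights* means minimizing over $\alpha$ as well, as in Zhang et al. (2020).

**Definition 1.** The penalty $\Omega_{\alpha,q}$ *discovers* $\mathcal W^\circ$ if there are $c,\lambda_0>0$ with the following property. Whenever $0<\lambda\le\lambda_0$ and $\|\mathcal Y-\mathcal W^\circ\|\le c\lambda$, every global minimizer of problem (2) has the same rank as $\mathcal W^\circ$ in each flattening with $\alpha_{\mathbf s}>0$.

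The definition concerns the ranks of the estimate itself. It does not allow small singular values to be discarded afterwards.

## 3. Discovery of Low-Rank Structures

In this section, we first treat norms without crossing flattenings and then turn to the GTTN and its Schatten versions. The proofs are in the appendix.

### 3.1 Analysis on Cross-Free Trace Norms

**Theorem 1.** *If no two flattenings with positive weight cross, then $\Omega_{\alpha,1}$ discovers every tensor.*

So the Tucker and TT trace norms find the ranks that they penalize, and so does the GTTN for $p\le3$.

### 3.2 A Tensor That the GTTN Cannot Discover

Our main result shows that this changes at order four.

**Theorem 2.** *For each $p\ge4$ there is a constant $K_p$ such that the following statements hold for every integer $m\ge1$.*

*(a) For every $d\ge K_pm$, there are a tensor $\mathcal W^\circ\in(\mathbb R^d)^{\otimes p}$ with at most $K_pm$ nonzero entries and a neighborhood $\mathcal N$ of it with the following property. For every $\ell$ and Lebesgue-almost every $\mathcal Y$, there is no choice of $\alpha$, $\lambda\ge0$ and $q\in(2^{-m},1]$ for which problem (1) has a local minimizer in $\mathcal N$ with the rank vector of $\mathcal W^\circ$.*

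*(b) Let $\mathbf s$ and $\mathbf t$ cross. There is such a tensor with four axes of size at most $K_pm$ and all other axes of size one, for which the conclusion holds with the rank vector replaced by just the ranks in $\mathbf s$ and $\mathbf t$.*

Every flattening of $\mathcal W^\circ$ has rank at most $K_pm$, however large $d$ is. The exceptional null set does not depend on $\alpha$, $\lambda$ or $q$. Hence the theorem covers learned weights, cross-validation, and tuning by an oracle that knows $\mathcal W^\circ$. It applies to any noise with a density, however small.

The minimizers in Definition 1 tend to $\mathcal W^\circ$ as $\lambda\to0$, so Theorems 1 and 2(b) give a dichotomy.

**Corollary 1.** *The norm $\Omega_{\alpha,1}$ discovers all order-$p$ tensors of all sizes if and only if no two flattenings with positive weight cross.*

A cross-free family has at most $2p-3$ members, against the $2^{p-1}-1$ flattenings of the GTTN.

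### 3.3 Tensor Schatten Norms

A sufficiently small exponent restores discovery, and the required exponent does not depend on the dimensions.

**Theorem 3.** *Let $r\ge1$, let all the weights be positive, and let $q<(6p(r+1))^{-pr^3}$. Then $\Omega_{\alpha,q}$ discovers every order-$p$ tensor whose flattening ranks are at most $r$.*

Fix $p\ge4$ and positive weights. Let $q^*(r)$ be the supremum of the exponents that discover all tensors with flattening ranks at most $r$. By Theorems 2(a) and 3,
$$\Omega(r)\le\log\frac1{q^*(r)}\le O(r^3\log r).$$
In particular, no fixed Schatten exponent discovers all low-rank structures.

### 3.4 Rank Vectors That Are Never Returned

Theorem 2 concerns estimates near the truth. We now ask which rank vectors can be returned anywhere.

Let $N_{\mathbf s}(\mathcal W)$ be the space of tensors $\mathcal Z$ with $\mathcal W_{\mathbf s}^T\mathcal Z_{\mathbf s}=0$ and $\mathcal Z_{\mathbf s}\mathcal W_{\mathbf s}^T=0$. Then $T(\mathcal W)=\bigcap_{\mathbf s}N_{\mathbf s}(\mathcal W)^\perp$ consists of the directions that preserve all the ranks to first order.

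**Theorem 4.** *Let $q=1$ and $\lambda>0$, and let all the weights be positive. Let $\Sigma$ be the set of tensors of a given size with a given rank vector. The minimizer of problem (2) lies in $\Sigma$ for a set of $\mathcal Y$ of positive measure if and only if $\Sigma$ contains a nonempty smooth manifold whose tangent space at each of its points $\mathcal W$ is $T(\mathcal W)$. The condition remains necessary if some weights vanish.*

So the values of positive weights have no influence on which rank vectors have positive probability. The condition can fail on all of $\Sigma$.

**Theorem 5.** *For some order $p$, there is a rank vector attained in $\mathbb R^{4\times2\times\dots\times2}$ with the following property. For $q=1$, each $\lambda>0$ and each $\alpha$, the minimizer of problem (2) has this rank vector only for a null set of $\mathcal Y$. The same holds for global minimizers when the weights are learned.*

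## 4. Construction

We build the tensor of Theorem 2 in three steps. Encoding equations by collinear points goes back to von Staudt and underlies the universality theorems of Mnëv (1988) and Vakil (2006). Repeated squaring is the usual source of large Łojasiewicz exponents (Kollár, 1999). What we add is a sparse encoding in which two flattenings enforce the equations and no flattening detects the near-solutions.

### 4.1 A Point Configuration

Let $F_1,F_2,F_3$ be the standard basis of $\mathbb R^3$, and let $U=(1,1,1)$. Five more fixed vectors are given by
$$G_i=U-F_i\quad(i=1,2,3),\qquad Z_1=G_2-G_1,\qquad Z_2=G_2-G_3.\tag{3}$$
For $x_0$ near $-1$, put $x_{i+1}=2x_i/(1+x_i^2)$, so that
$$x_{i+1}+1=\frac{(x_i+1)^2}{1+x_i^2}.\tag{4}$$
A *chain* consists of the vectors $A_i=(x_i,1,1)$ for $0\le i\le m$ and, for $0\le i<m$, the vectors
$$B_i=(1,x_i^{-1},1),\qquad C_i=(x_i,x_i^{-1},1),\qquad Q_i=(1,x_i+x_i^{-1}-1,1).$$
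They satisfy
$$\begin{aligned}
A_i&=U+(x_i-1)F_1,& A_{i+1}&=x_{i+1}Q_i+(1-x_{i+1})Z_2,\\
B_i&=U+(x_i^{-1}-1)F_2,& A_i&=x_iB_i+(1-x_i)F_3,\\
C_i&=A_i+(x_i^{-1}-1)F_2,& C_i&=B_i+(x_i-1)F_1,\\
Q_i&=U+(x_i+x_i^{-1}-2)F_2,& Q_i&=C_i+(1-x_i)Z_1,
\end{aligned}\tag{5}$$
where the first relation is also taken for $i=m$. We add the closing relation
$$A_m=F_3-Z_1,\tag{6}$$
which says that $x_m=-1$.

Take $J=2^{p-1}+1$ separately labeled chains, all with $x_0=-1$. Then every coordinate of a chain vector is nonzero. Each relation involves three pairwise nonparallel vectors and has three nonzero coefficients.

### 4.2 A Sparse Matrix

Let the rows of $\mathbf P$ be the $\nu=9+J(4m+1)$ vectors. Let the rows of $\mathbf L$ be the coefficient vectors of the relations (3), (5) and (6). Since $\mathbf{LP}=0$,
$$\mathbf X=\begin{pmatrix}\mathbf I_\nu&\mathbf P\\ \mathbf L&0\end{pmatrix}=\begin{pmatrix}\mathbf I_\nu\\ \mathbf L\end{pmatrix}\begin{pmatrix}\mathbf I_\nu&\mathbf P\end{pmatrix}.\tag{7}$$
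This matrix has rank $\nu$ and $O(Jm)$ nonzero entries. Write $\eta_u$ for the rows of the first factor and $\xi_v$ for the columns of the second. All of them are nonzero, and $X_{uv}=\eta_u\xi_v$.

### 4.3 The Tensor

We define an algebra $\mathfrak A=\bigoplus_{i,j}\mathfrak A_{ij}$. The indices $i,j$ range over the rows $u$ of $\mathbf X$, its columns $v$, and two more symbols $\mathsf o,\mathsf h$. Set $\mathfrak A_{\mathsf{oh}}=\mathbb R^\nu$. Set $\mathfrak A_{ij}=\mathbb Re_{ij}$ in the following cases:

- $i=j$;
- $(i,j)$ is $(\mathsf o,v)$, $(v,\mathsf h)$, $(\mathsf h,u)$ or $(\mathsf o,u)$;
- $(i,j)=(v,u)$ and $X_{uv}\ne0$.

The other components are zero. Products $\mathfrak A_{ij}\mathfrak A_{kl}$ vanish for $j\ne k$, and the $e_{ii}$ act as identities on the adjacent components. For $z\in\mathfrak A_{\mathsf{oh}}$, the remaining products are
$$e_{\mathsf ov}e_{v\mathsf h}=\xi_v,\qquad z\,e_{\mathsf hu}=(\eta_uz)\,e_{\mathsf ou},\qquad e_{v\mathsf h}e_{\mathsf hu}=e_{vu},\qquad e_{\mathsf ov}e_{vu}=(\eta_u\xi_v)\,e_{\mathsf ou}.\tag{8}$$
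When $\mathfrak A_{vu}=0$, the third product is zero and the fourth rule is omitted.

Associativity needs checking only on the triples $(e_{\mathsf ov},e_{v\mathsf h},e_{\mathsf hu})$. There it says that $\eta_u\xi_v=0$ whenever $\mathfrak A_{vu}=0$, which is true. So $\mathfrak A$ is associative, with unit $1=\sum_i e_{ii}$ and dimension $n=O(Jm)$.

Let $\mathcal W^\circ$ be the $n\times n\times n\times n$ tensor of the trilinear map $(a,b,c)\mapsto abc$, with the output on the fourth axis. It has $O(Jm)$ nonzero entries. For Theorem 2(b), we place its four axes in $\mathbf s\setminus\mathbf t$, $\mathbf s\cap\mathbf t$, $\mathbf t\setminus\mathbf s$ and $[p]\setminus(\mathbf s\cup\mathbf t)$, in this order, and give the other axes size one. For Theorem 2(a), we also pad with zeros.

## 5. Conclusion

Penalizing all flattenings does not make all low-rank structures discoverable. Trace norms succeed for all tensors exactly when their flattenings do not cross, and otherwise the Schatten exponent must be exponentially small in the rank. These are worst-case statements about exact ranks and say nothing against the predictive accuracy of the GTTN. We leave open the gap between $r$ and $r^3\log r$, and whether Theorem 5 holds at order four.

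## Appendix

Given $\mathcal W^\circ$ with ranks $r_{\mathbf s}$, define
$$H(\mathcal W)=\sum_{\mathbf s}\alpha_{\mathbf s}\sum_{i\le r_{\mathbf s}}\sigma_i(\mathcal W_{\mathbf s})^q,\qquad \tau(\mathcal W)=\sum_{\mathbf s:\,\alpha_{\mathbf s}>0}\ \sum_{i>r_{\mathbf s}}\sigma_i(\mathcal W_{\mathbf s}).$$
Near any tensor with ranks $r_{\mathbf s}$, the singular values in $H$ are positive and separated from the others. Hence $H$ is smooth there, jointly in $(\mathcal W,\alpha,q)$.

By Watson (1992), the subdifferential of $\mathcal W\mapsto\|\mathcal W_{\mathbf s}\|_*$ is
$$\mathcal P^{\mathbf s}+\{\mathcal Z\in N_{\mathbf s}(\mathcal W):\sigma_1(\mathcal Z_{\mathbf s})\le1\},\tag{9}$$
where the flattening $\mathbf s$ of $\mathcal P^{\mathbf s}$ is $\mathbf{UV}^T$ for a compact singular value decomposition $\mathcal W_{\mathbf s}=\mathbf{U\Sigma V}^T$. Below, $K$ denotes constants that may depend on $\mathcal W^\circ$, $\alpha$ and $q$.

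### Proof for Theorem 1

We first recall the hierarchical truncation of Grasedyck (2010).

**Lemma 1.** *Let $\mathcal F$ be a cross-free family. Every $\mathcal W$ is within distance $\sum_{\mathbf s\in\mathcal F}\sum_{i>r_{\mathbf s}}\sigma_i(\mathcal W_{\mathbf s})$ of a tensor with rank at most $r_{\mathbf s}$ in each $\mathbf s\in\mathcal F$.*

**Proof.** Represent each flattening by its side that omits $p$. These sets are pairwise nested or disjoint. Let $\Pi_{\mathbf s}$ project the axes in $\mathbf s$ onto the top $r_{\mathbf s}$ left singular vectors of $\mathcal W_{\mathbf s}$. Apply these projections to $\mathcal W$, larger sets first. Every projection after $\Pi_{\mathbf s}$ acts within one side of $\mathbf s$, so it cannot increase that rank. By telescoping, the error is at most $\sum_{\mathbf s}\|\mathcal W-\Pi_{\mathbf s}\mathcal W\|$. ∎

**Proof of the theorem.** The tensor $\mathcal P^{\mathbf t}$ at $\mathcal W^\circ$ can be obtained from $\mathcal W^\circ$ by a linear map acting on either one of the two sides of $\mathbf t$. If $\mathbf s$ and $\mathbf t$ do not cross, some side of $\mathbf t$ lies within a side of $\mathbf s$. The flattening $\mathbf s$ of $\mathcal P^{\mathbf t}$ is then a left or right multiple of $\mathcal W^\circ_{\mathbf s}$, so $\mathcal P^{\mathbf t}\perp N_{\mathbf s}(\mathcal W^\circ)$.

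Put $\mathcal Z^\circ=\sum_{\mathbf t}\alpha_{\mathbf t}\mathcal P^{\mathbf t}=\nabla H(\mathcal W^\circ)$. By (9), this is the subgradient of least norm. It also preserves the penalized ranks to first order, so $\tau(\mathcal W^\circ-\lambda\mathcal Z^\circ)=O(\lambda^2)$.

For $\mathcal Y=\mathcal W^\circ$, the minimizer of (2) is $\mathcal W^\circ-\lambda\mathcal Z^\circ+o(\lambda)$, because the Yosida approximation converges to the least-norm subgradient (Brezis, 1973). The minimizer $\hat{\mathcal W}$ is 1-Lipschitz in $\mathcal Y$. So, for $\|\mathcal Y-\mathcal W^\circ\|\le c\lambda$,
$$\|\hat{\mathcal W}-\mathcal W^\circ+\lambda\mathcal Z^\circ\|\le(c+o(1))\lambda,\qquad \tau:=\tau(\hat{\mathcal W})\le K(c+o(1))\lambda.$$
Let $\mathcal W'$ be the truncation of $\hat{\mathcal W}$ from Lemma 1. On the segment between them, the gradient of $\frac12\|\mathcal W-\mathcal Y\|^2+\lambda H(\mathcal W)$ has norm at most $K(c+o(1))\lambda$. Moving to $\mathcal W'$ therefore changes the objective by at most
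$$\lambda\tau\Big(K(c+o(1))-\min_{\alpha_{\mathbf s}>0}\alpha_{\mathbf s}\Big).$$
For small $c$ and $\lambda$, optimality forces $\tau=0$. Ranks cannot drop near $\mathcal W^\circ$, so the penalized ranks are exact. ∎

### Proof for Theorem 2

Let $\mathcal O$ be the orbit of $\mathcal W^\circ$ under changes of basis in the individual axes. We first prove three lemmas.

**Lemma 2.** *A matrix $\mathbf X'$ near $\mathbf X$ with the same support and rank is obtained from $\mathbf X$ by scaling rows and columns.*

**Proof.** Scale the upper left block to $\mathbf I_\nu$. The rank condition then gives $\mathbf L'\mathbf P'=0$. So the rows of $\mathbf P'$, viewed as projective points, satisfy the collinearities in (3), (5) and (6).

The support fixes the points $F_i$, and scaling the last three columns fixes $U$. Each of $G_1,G_2,G_3,Z_1,Z_2$ is then determined by its zero coordinate and its collinearity in (3).

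In each chain, $A_0$ lies on the line $F_1U$, so it is $(x_0:1:1)$ for some $x_0$ near $-1$. The other points are successive intersections of distinct lines:
$$B_i=F_2U\cap F_3A_i,\quad C_i=F_2A_i\cap F_1B_i,\quad Q_i=F_2U\cap Z_1C_i,\quad A_{i+1}=F_1U\cap Z_2Q_i.$$
They are therefore given by the formulas of Section 4.1. The collinearity in (6) gives $x_m=-1$, and then (4) gives $x_0=-1$.

Thus we can reach $\mathbf P'=\mathbf P$ by scaling the first $\nu$ rows, while scaling the first $\nu$ columns inversely. A linear relation among three distinct collinear points is unique up to scale. Hence each row of $\mathbf L'$ is a multiple of the corresponding row of $\mathbf L$. ∎

**Lemma 3.** *An $n\times n\times n\times n$ tensor $\mathcal W$ near $\mathcal W^\circ$ with rank at most $n$ in the flattenings $\{1,2\}$ and $\{2,3\}$ lies in $\mathcal O$.*

**Proof.** We start with the generalized associativity argument of Aczél et al. (1960). View $\mathcal W$ as a trilinear map. The maps $\mathcal W(\cdot,1,1)$, $\mathcal W(1,\cdot,1)$ and $\mathcal W(1,1,\cdot)$ are near the identity, and they all send $1$ to $e=\mathcal W(1,1,1)$. After composing the three arguments with their inverses,
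$$\mathcal W(a,e,e)=\mathcal W(e,a,e)=\mathcal W(e,e,a)=a.$$
The maps $\mathcal W(a,b,\cdot)$ span a space of dimension at most $n$. It must equal its $n$-dimensional subspace $\{\mathcal W(z,e,\cdot):z\in\mathfrak A\}$. Evaluating at $e$ identifies $z$. With the same argument for $\{2,3\}$, we get
$$\mathcal W(a,b,c)=\mathcal W(\mathcal W(a,b,e),e,c)=\mathcal W(a,e,\mathcal W(e,b,c)).$$
Define $a*b=\mathcal W(a,e,b)$. Setting $a=e$ or $c=e$ shows that $\mathcal W(e,b,c)=b*c$ and $\mathcal W(a,b,e)=a*b$. Hence $\mathcal W(a,b,c)=(a*b)*c=a*(b*c)$, so $*$ is an associative product with unit $e$, close to that of $\mathfrak A$. It remains to show that the two algebras are isomorphic.

Take $z=\sum_i\mu_ie_{ii}$ with distinct real $\mu_i$. Integrate the $*$-resolvent of $z$ over small circles centered at the $\mu_i$. This gives real orthogonal $*$-idempotents $e'_{ii}$ near $e_{ii}$ that sum to $e$. The projections $a\mapsto e'_{ii}*a*e'_{jj}$ are near the original projections onto $\mathfrak A_{ij}$, so they have the same ranks. Choose bases of their ranges near the original bases, using the $e'_{ii}$ on the diagonal.

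Only the four types of products in (8) are now undetermined. The first two define vectors $\xi'_v$ and $\eta'_u$ near $\xi_v$ and $\eta_u$. Rescaling $e_{vu}$ restores the third rule. Associativity forces the fourth rule, and it forces $\eta'_u\xi'_v=0$ whenever $X_{uv}=0$.

So Lemma 2 applies to $\mathbf X'=(\eta'_u\xi'_v)$. After rescaling $e_{\mathsf ov}$ and $e_{\mathsf ou}$, we have $\mathbf X'=\mathbf X$. Two rank factorizations of $\mathbf X$ differ by a change of basis in $\mathbb R^\nu$, so the algebras are isomorphic. ∎

Since $\mathfrak A$ is associative and unital, $\mathcal W^\circ$ has rank $n$ in $\{1,2\}$, in $\{2,3\}$ and along each of its four axes. In the padded case, a nearby tensor with the same single-axis ranks can be moved into the unpadded space by changes of basis near the identity. In both parts of the theorem, we can therefore choose $\mathcal N$ so that every tensor in $\mathcal N$ with the prescribed ranks lies in $\mathcal O$.

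**Lemma 4.** *There are smooth curves $\mathcal W^j(\varepsilon)$, $j\in[J]$, with $\mathcal W^j(0)=\mathcal W^\circ$, such that $\sigma_i(\mathcal W^j(\varepsilon)_{\mathbf s})=O(|\varepsilon|^{2^m})$ for all $\mathbf s$ and all $i>r_{\mathbf s}$. Their velocities $\mathcal E^j$ are linearly independent modulo the tangent space of $\mathcal O$.*

**Proof.** Put $x_0=-1+\varepsilon$ in chain $j$, and update $\mathbf P$ and $\mathbf L$. Their supports do not change. The relations (3) and (5) still hold, and by (4) the relation (6) fails by $O(|\varepsilon|^{2^m})$. Update $\xi_v$ and $\eta_u$ from the two factors in (7). Then (8) defines a product on the same vector space that is associative up to $O(|\varepsilon|^{2^m})$. Let $\mathcal W^j(\varepsilon)$ be the tensor of $a(bc)$.

It suffices to check the seven flattenings of the four axes.

- The single-axis flattenings have rank at most $n$.
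- The flattening $\{2,3\}$ factors through $bc$, so it has rank at most $n$.
- The flattening $\{1,2\}$ is within $O(|\varepsilon|^{2^m})$ of that of $(ab)c$, which has rank at most $n$.
- The flattening $\{1,3\}$ has constant rank, as we now show.

This last flattening is block diagonal. The block $(i_1,i_2,i_3,i_4)$ has rows $\mathfrak A_{i_1i_2}\otimes\mathfrak A_{i_3i_4}$ and columns $\mathfrak A_{i_2i_3}\otimes\mathfrak A_{i_1i_4}$. Assume that these four spaces are nonzero. If at most two indices are distinct, the block does not depend on $\varepsilon$. If three are distinct, it is a single row or column that lists one product in (8), and it is nonzero at $\varepsilon=0$. If four are distinct, they are $(\mathsf o,v,\mathsf h,u)$ and the block is a scalar $w_{uv}$. This scalar equals $\eta_u\xi_v$ when $X_{uv}\ne0$, and it is identically zero otherwise. So each block has constant rank near $\varepsilon=0$.

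For independence, note that $w_{uv}$ is the entry at $(e_{\mathsf ov},e_{v\mathsf h},e_{\mathsf hu},e_{\mathsf ou})$. Changing exactly one of these four indices always gives a zero entry of $\mathcal W^\circ$. Hence every tangent vector to $\mathcal O$ at $\mathcal W^\circ$ satisfies $\dot w_{uv}=(\beta_u+\gamma_v)X_{uv}$ for some numbers $\beta_u,\gamma_v$.

Consider the $2\times2$ submatrix of $\mathbf X$ with the rows $A_0$ (of chain $j$) and $U$, and with the first and third columns of $\mathbf P$. The alternating sum of $\dot w_{uv}/X_{uv}$ over this submatrix is a linear functional. It vanishes on the tangent space of $\mathcal O$ and on $\mathcal E^{j'}$ for $j'\ne j$, and it equals $-1$ on $\mathcal E^j$. ∎

**Proof of the theorem.** Let $D$ be the dimension of the tensor space, and let $\omega=\dim\mathcal O$. Let $E$ be the span of the $\mathcal E^j$ and the tangent space of $\mathcal O$ at $\mathcal W^\circ$. By Lemma 4, $\dim E=\omega+J$.

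Suppose that $\mathcal W=g\mathcal W^\circ\in\mathcal O$ is a local minimizer of (1), where $g$ is a change of bases. Along $\mathcal O$, the objective equals the smooth function $\Phi=\ell-\langle\mathcal Y,\cdot\rangle+\lambda H$. Along $g\mathcal W^j(\varepsilon)$, it differs from $\Phi$ by $O(|\varepsilon|^{2^mq})=o(|\varepsilon|)$. Since $\varepsilon$ takes both signs, $\nabla\Phi(\mathcal W)\perp gE$. That is,
$$\mathcal Y=\nabla\ell(g\mathcal W^\circ)+\lambda\nabla H(g\mathcal W^\circ)+g^{-T}\mathcal Z\quad\text{for some }\mathcal Z\in E^\perp.\tag{10}$$

The orbit is covered by countably many charts on which $g$ can be chosen as a smooth function of $\omega$ coordinates. On each chart, the right side of (10) is a $C^1$ function of these coordinates, the products $\lambda\alpha_{\mathbf s}$, the exponent $q$, and $\mathcal Z$. The number of variables is
$$\omega+(2^{p-1}-1)+1+(D-\omega-J)=D-1.$$
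So all such $\mathcal Y$ lie in one null set. ∎

### Proof for Theorem 3

**Proof.** We use the following result of Kurdyka and Spodzieja (2014). If $F$ is a real polynomial map of degree at most $\delta$ in $k$ variables, then near any zero of $F$,
$$\operatorname{dist}(\theta,F^{-1}(0))^{\delta(6\delta-3)^{k-1}}\le K\|F(\theta)\|.$$
Put $\kappa=(6p(r+1))^{pr^3}$. Let $\mathcal V$ be the closed set of tensors with rank at most $r_{\mathbf s}$ in every $\mathbf s$. We claim that, near $\mathcal W^\circ$,
$$\operatorname{dist}(\mathcal W,\mathcal V)\le K\tau(\mathcal W)^{1/\kappa}.\tag{11}$$

This is clear for $\mathcal W^\circ=0$. Otherwise, apply Lemma 1 to the Tucker and TT flattenings together, which form a cross-free family. This moves $\mathcal W$ by at most $\tau(\mathcal W)$ and increases $\tau$ by at most a constant factor. So we may assume that $\mathcal W$ has the Tucker and TT ranks of $\mathcal W^\circ$. Rotations of the axes preserve both sides of (11), so we may also assume that it has the same single-axis column spaces. All axes then have size at most $r$.

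Choose orthonormal bases of the column spaces of $\mathcal W_{\{1,\dots,i\}}$ close to fixed such bases for $\mathcal W^\circ$. They give TT cores $\theta$ for $\mathcal W$ close to those for $\mathcal W^\circ$, with at most $pr^3$ entries in total. Let $F(\theta)$ list the minors of size $r_{\mathbf s}+1$ of all the flattenings. Its degree is at most $p(r+1)$, and $\|F(\theta)\|\le K\tau(\mathcal W)$. The cited inequality gives (11), since the tensor is a locally Lipschitz function of its cores.

Now let $\|\mathcal Y-\mathcal W^\circ\|\le\lambda$, and let $\hat{\mathcal W}$ be a global minimizer of (2). Comparison with $\mathcal W^\circ$ gives
$$\tfrac12\|\hat{\mathcal W}-\mathcal Y\|^2\le\tfrac12\lambda^2+\lambda\big(H(\mathcal W^\circ)-H(\hat{\mathcal W})\big).$$
Since $H\ge0$, we have $\hat{\mathcal W}\to\mathcal W^\circ$ as $\lambda\to0$. Since $H$ is Lipschitz near $\mathcal W^\circ$, the same inequality then gives $\|\hat{\mathcal W}-\mathcal W^\circ\|\le K\lambda$.

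Move $\hat{\mathcal W}$ to a nearest point of $\mathcal V$, which is within distance $K\lambda$. On the way, the gradient of $\frac12\|\mathcal W-\mathcal Y\|^2+\lambda H$ has norm at most $K\lambda$. Write $\tau=\tau(\hat{\mathcal W})$. By (11) and $\sum_i\sigma_i^q\ge(\sum_i\sigma_i)^q$, the objective changes by at most
$$\lambda\big(K\tau^{1/\kappa}-\tau^q\min_{\mathbf s}\alpha_{\mathbf s}\big).$$
As $q<1/\kappa$, this is negative for small $\tau>0$. Hence $\tau=0$ for small $\lambda$, and the ranks are exact. ∎

### Proof for Theorem 4

**Proof.** We use a dimension count of the kind found in Drusvyatskiy et al. (2016). Let $D$ be the dimension of the tensor space. Problem (2) has a unique minimizer. So the map $(\mathcal W,\mathcal Z)\mapsto\mathcal W+\lambda\mathcal Z$ is a semialgebraic bijection from $\{(\mathcal W,\mathcal Z):\mathcal W\in\Sigma,\ \mathcal Z\in\partial\Omega_{\alpha,1}(\mathcal W)\}$ onto the set of $\mathcal Y$ in question. By (9), the subdifferential has dimension $D-\dim T(\mathcal W)$, or at most this if some weights vanish.

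Partition $\Sigma$ into finitely many smooth semialgebraic manifolds $\Sigma_j$ on which $\dim T$ has a constant value $t_j$. The tangent spaces of $\Sigma_j$ lie in $T$, so $\dim\Sigma_j\le t_j$. The set of $\mathcal Y$ has dimension $\max_j(\dim\Sigma_j+D-t_j)$, or at most this if some weights vanish. It has positive measure exactly when its dimension is $D$.

It remains to show that $\dim\Sigma_j=t_j$ for some $j$ if and only if the required manifold exists. Such a $\Sigma_j$ is itself a manifold of the required kind. Conversely, a required manifold of dimension $t$ is covered by the pieces with $t_j=t$, so one of them has dimension $t$. ∎

### Proof for Theorem 5

We use the following form of Mnëv's theorem (Lafforgue, 2003, Théorème I.14). Let $X$ be an affine scheme of finite type over $\mathbb Z$. Then there is a rank-three matroid whose scheme of realizations in the projective plane, modulo the free action of $\mathrm{PGL}_3$, is isomorphic to an open subscheme of some $X\times\mathbb A^k$ that surjects onto $X$.

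Take $X=\operatorname{Spec}\mathbb Z[x]/(x^2)$. The matroid has real realizations. The function $x$ vanishes on all of them, but its differential is nonzero on each Zariski tangent space. Delete repeated points and add ten points in general position. This gives a simple rank-three matroid $M$, realizable over $\mathbb R$, with two properties.

1. Every realization $(v_i)$ in $\mathbb R^3$ has a direction $(\dot v_i)$ that keeps all dependent triples dependent to first order but is not the velocity of a smooth curve of realizations.
2. Deleting any seven elements leaves rank three.

For each element $i$, take two axes $i,i'$ of size two, with bases $|0\rangle,|1\rangle$. Let $|\emptyset\rangle$ have $|0\rangle$ on all these axes, and let $|i\rangle$ have $|1\rangle$ on axis $i$ only. Add an axis $\mathbb Rv_0\oplus\mathbb R^3$, and define
$$\mathcal W=v_0\otimes|\emptyset\rangle+\sum_iv_i\otimes(|i\rangle+|i'\rangle).\tag{12}$$
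For a nonempty set $\mathbf s$ of binary axes, the rank $r(\mathbf s)$ of $\mathcal W_{\mathbf s}$ is one plus the matroid rank of the elements that occur in $\mathbf s$. Let $\Sigma$ be the set of tensors with this rank vector.

**Lemma 5.** *In suitable bases, every tensor in $\Sigma$ has the form (12) for some realization of $M$.*

**Proof.** Let $\mathcal W\in\Sigma$, and call the column space of $\mathcal W_{\mathbf s}$ its *range* on $\mathbf s$.

The range on $\{i,i'\}$ is a two-dimensional space of $2\times2$ matrices with no common left or right kernel. So it contains an invertible matrix. By the real Jordan form, in suitable bases it has one of three types:

- *split*, spanned by $|00\rangle$ and $|11\rangle$;
- *nilpotent*, spanned by $|00\rangle$ and $|01\rangle+|10\rangle$;
- *complex*, with no nonzero singular matrix.

For $j\ne i$, the range on $\{i,j\}$ is annihilated by a unique bilinear form, up to scale. If this form were nondegenerate, a change of basis would make $\mathcal W$ symmetric in the axes $i$ and $j$. That contradicts $r(\{i,i'\})=2$ and $r(\{j,i'\})=3$. So the form is a product $f\otimes g$.

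Contracting axis $j$ with $g$ gives a nonzero tensor that $f$ annihilates on axis $i$. Hence the range on $\{i,i'\}$ contains a nonzero matrix annihilated by $f$. This excludes the complex type, and in the nilpotent type it forces $f$ to be a multiple of $\langle1|$. The tensor is also symmetric in each pair $i,i'$. Therefore each of its nonzero entries has at most one $|1\rangle$ on the axes of the nilpotent elements.

Suppose that the set $I$ of split elements is nonempty. Then $\mathcal W=\sum_{z\in Z}|z\rangle_I|z\rangle_{I'}\otimes\mathcal W^z$, where $Z\subset\{0,1\}^I$, each $\mathcal W^z$ is nonzero, and $|Z|=r(I)\le4$. Each $i\in I$ divides $Z$ into two nonempty parts. Different elements give different divisions, because $r(\{i,j\})=3$. So $|I|\le7$. By property 2, the set $\mathbf s$ of unprimed nilpotent axes has $r(\mathbf s)=4$.

Fix $i\in I$, and write $\mathcal W=|00\rangle\otimes\mathcal W^0+|11\rangle\otimes\mathcal W^1$ on the axes $i,i'$. The dimensions of the ranges of $\mathcal W^0$ and $\mathcal W^1$ on $\mathbf s$ add up to $r(\mathbf s\cup\{i\})=4$. Both ranges contain $|0\cdots0\rangle$. Indeed, if a term with $|1\rangle$ on an axis $j\in\mathbf s$ occurs, then so does its partner on $j'$, and we can contract $j'$ with $\langle1|$. If no such term occurs, the range is spanned by $|0\cdots0\rangle$. The range of $\mathcal W$ on $\mathbf s$ is the sum of these two ranges, so $r(\mathbf s)\le3$. This is a contradiction.

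Thus all the elements are nilpotent, and $\mathcal W$ has the form (12) for some vectors in $\mathbb R^4$. The single-axis ranks show that each $v_i$ is nonzero. The ranks on unprimed sets then show that the $v_i$ realize $M$. The rank along the first axis shows that $v_0$ lies outside their span. ∎

**Proof of the theorem.** Suppose that $\Sigma$ contains a manifold as in Theorem 4. By Lemma 5, we may assume that it passes through a tensor $\mathcal W$ of the form (12). Take $(\dot v_i)$ from property 1, and put $\mathcal E=\sum_i\dot v_i\otimes(|i\rangle+|i'\rangle)$. This direction preserves every rank to first order, so $\mathcal E\in T(\mathcal W)$. Hence $\Sigma$ contains a smooth curve $\mathcal W(\varepsilon)=\mathcal W+\varepsilon\mathcal E+O(\varepsilon^2)$.

By Lemma 5, the annihilator of the range of $\mathcal W(\varepsilon)$ on $\{i,j\}$ is spanned by a product $f_i(\varepsilon)\otimes f_j(\varepsilon)$. It varies smoothly because the rank is constant. Since $\langle11|$ annihilates $\mathcal W+\varepsilon\mathcal E$ on these axes, we can normalize so that $f_i(\varepsilon)=\langle1|+O(\varepsilon^2)$.

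Contract $\mathcal W(\varepsilon)$ with $f_i(\varepsilon)$ on axis $i$ and with $\langle0|$ on the other binary axes. The result is $v_i+\varepsilon\dot v_i+O(\varepsilon^2)$. It is also a nonzero multiple of the $i$th vector in the form (12) of $\mathcal W(\varepsilon)$. These vectors therefore realize $M$ in a three-dimensional subspace near $\mathbb R^3$. Projecting along $v_0$ gives a smooth curve of realizations with velocity $(\dot v_i)$, which contradicts property 1.

Theorem 4 now gives the claim for each fixed $\alpha$. With learned weights, the objective is linear in $\alpha$, so every global minimizer also minimizes (2) for some vertex of the weight simplex. A finite union of null sets is null, which completes the proof. ∎
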